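# Learning Stable Local Volt/Var Controllers on Linearized Radial Feeders: A Tight Factor of Three for the Worst-Case Voltage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well local Volt/Var controllers can be learned in polynomial time from solutions of an optimal reactive power flow (ORPF) problem. We consider linearized radial feeders and nonincreasing local equilibrium functions. A design is scored by the largest gap, over buses and training scenarios, between its closed-loop voltages and the ORPF voltages. We show that linear programming yields a globally stable design whose score is at most three times the best possible, up to an arbitrarily small additive term. This holds for any feeder size and any ORPF cost. Any smaller constant is NP-hard to achieve, and deterministic bus-by-bus training guarantees no constant at all. The mean voltage error and the excess power loss admit no constant-factor approximation unless P = NP. We also bound the error on unseen, independently drawn scenarios. Under an explicit light-loading condition, we extend the steady-state guarantee to exact AC power flow with a larger constant.

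## I. Introduction

The inverters of distributed energy resources (DERs) can regulate voltages and reduce losses by supplying reactive power. Most distribution grids lack the real-time communication needed to dispatch them centrally. An attractive alternative is to solve ORPF problems offline and use the solutions to give each DER a curve relating its reactive power to its own voltage. Once deployed, these curves interact through the grid, so a good fit to the data need not produce a good operating point. The aim of this paper is to learn curves whose *closed-loop* behavior is provably close to that of the best curves, and to find the limit of such guarantees.

#### Literature Review

The stability of nonincreasing Volt/Var curves on linearized feeders is well understood [1], [2]. Local control is also known to fall short of coordinated control in general [3], [4]. The natural benchmark for a design method is therefore the best local design.

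One family of methods fits each curve to the ORPF solutions at its own bus [5], [6]. Our starting point is the work of Yuan, Cavraro, Singh, and Cortés [6], [7]. They separate the *equilibrium function* of a DER from its update rule and show that Lipschitz nonincreasing functions of any slope can be stabilized. Their goal is an equilibrium as close as possible to the ORPF solution, which they pursue by least squares at each bus. They identify the main obstacle as *data inconsistency*: the optimal pairs at a bus need not lie on any nonincreasing curve. Later work enlarges the class of functions [8] and allows communication [9].

A second family optimizes closed-loop performance directly. This is a nonconvex bilevel problem, which has been treated by mixed-integer programming, gradient methods, and deep learning [10], [11]. For affine curves there is a convex approximation [12]. We know of no polynomial-time method in either family with a constant-factor guarantee against the best nonincreasing curves.

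The problem is also an instance of inverse optimization from noisy data, which is NP-hard in general [13]. Convex surrogate losses are available [14], [15]. Their known relations to the prediction error involve conditioning constants, such as the smallest eigenvalue of a coupling matrix [15]. On a feeder, such constants degenerate when two DERs are electrically close.

#### Statement of Contributions

For the linearized radial model and the equilibrium functions of [6], we prove the following.

- Linear programming finds functions whose worst-case closed-loop voltage error on the data is at most three times the optimum, plus an arbitrarily small term. It also returns a lower bound on the error of every admissible design (Theorem III.3).
- The factor three is optimal unless P = NP, even for loss minimization on a line feeder (Theorem IV.2).
- Deterministic bus-by-bus training has no constant factor, even with two DERs (Proposition IV.1). Unless P = NP, no polynomial-time method has one for the mean voltage error or the excess loss (Theorem IV.3).
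- For independent, identically distributed scenarios, the guarantee carries over to most unseen scenarios. For a fixed reactance-weighted total DER capacity, the sample size is polylogarithmic in the number of buses (Proposition V.1).

For exact AC power flow under a light-loading condition, we obtain a steady-state factor that tends to three as the loading decreases (Proposition V.2).

#### Outline

Section II states the problem. Section III gives the learning method and its guarantee, and Section IV gives the matching limits. Section V treats unseen scenarios and AC power flow. Section VI concludes. Proofs are in the appendices.

#### Notation

Boldface letters denote vectors and matrices, $\mathbf 1$ is the all-ones vector, and vector inequalities hold entrywise. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms and their induced matrix norms. The imaginary unit is $\mathrm j$, and a bar denotes conjugation. In complexity statements, the data are rational and encoded in binary.

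## II. Grid Modeling and Problem Formulation

Consider a balanced radial feeder without shunts, with buses $0,1,\dots,N$. Bus $0$ is the substation, held at 1 p.u. Line $n$ joins bus $n$ to its parent $\pi(n)$ and has impedance $z_n=r_n+\mathrm jx_n$, with $r_n\ge0$ and $x_n>0$. Let $\mathcal P_n$ be the set of lines between $0$ and $n$, and define $\mathbf Z=\mathbf R+\mathrm j\mathbf X$ by
$$Z_{nm}=\sum_{l\in\mathcal P_n\cap\mathcal P_m}z_l .$$
Then $0\le X_{mn}\le X_{nn}$. The matrix $\mathbf B=\mathbf X^{-1}$ is the Laplacian with weights $1/x_l$, with bus $0$ removed. It is positive definite, has nonpositive off-diagonal entries, and satisfies $\mathbf B\mathbf 1\ge\mathbf 0$.

A *scenario* specifies the uncontrolled injections $\mathbf p+\mathrm j\mathbf q^0$. The DERs add reactive power $\mathbf q\in\mathcal Q=\prod_n\mathcal Q_n$, where $\mathcal Q_n=[q_{\min,n},q_{\max,n}]$. There are $C$ buses with a DER, and $\mathcal Q_n=\{0\}$ at the others. Except in Section V-B, we use the linearized model
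$$\mathbf v=\mathbf 1+\mathbf R\mathbf p+\mathbf X(\mathbf q^0+\mathbf q).\tag{1}$$
Let $\Delta_n=q_{\max,n}-q_{\min,n}$. The largest voltage change the DERs can cause is $V=\|\mathbf X\boldsymbol\Delta\|_\infty$, which we assume positive.

For a cost $f$ and limits $v_{\min}<1<v_{\max}$, the ORPF problem is
$$\min_{\mathbf q\in\mathcal Q}\ f(\mathbf q)\quad\text{s.t.}\quad(1),\quad v_{\min}\mathbf 1\le\mathbf v\le v_{\max}\mathbf 1.\tag{2}$$
Solving it in $K$ feasible scenarios gives a data set of *labels* $\{(\mathbf v^{\star,k},\mathbf q^{\star,k})\}_{k=1}^K$. In scenario $k$, the model (1) becomes
$$\mathbf v=\mathbf v^{\star,k}+\mathbf X(\mathbf q-\mathbf q^{\star,k}).\tag{3}$$

Following [6], each DER runs the update
$$q_n(t+1)=q_n(t)+\epsilon\big(\phi_n(v_n(t))-q_n(t)\big),\tag{4}$$
where the equilibrium function $\phi_n$ satisfies:

- C1) $\phi_n$ is Lipschitz on $\mathbb R$, with some constant $L_n$;
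- C2) $\phi_n$ is nonincreasing;
- C3) $\phi_n$ takes values in $\mathcal Q_n$.

Let $\Phi$ be the set of such families $\boldsymbol\phi=(\phi_n)_n$. For any $\mathbf w,\mathbf w'$, there is a diagonal matrix $\mathbf D$ with $0\le D_n\le L_n$ such that
$$\boldsymbol\phi(\mathbf w)-\boldsymbol\phi(\mathbf w')=-\mathbf D(\mathbf w-\mathbf w').\tag{5}$$

Every $\boldsymbol\phi\in\Phi$ is globally stable for small $\epsilon$ [6], [7]. To recall why, let $\lambda=\|\mathbf X\operatorname{diag}(L_n)\|_\infty$. For two trajectories, one step multiplies $\mathbf X^{1/2}(\mathbf q-\mathbf q')$ by the symmetric matrix $(1-\epsilon)\mathbf I-\epsilon\mathbf X^{1/2}\mathbf D\mathbf X^{1/2}$. Its eigenvalues lie in $[1-\epsilon-\epsilon\lambda,\,1-\epsilon]$. Hence (4) is a contraction on $\mathcal Q$ when
$$0<\epsilon\le1,\qquad\epsilon<2/(1+\lambda).\tag{6}$$

Denote the unique equilibrium in scenario $k$ by $(\mathbf v^{\sharp,k},\mathbf q^{\sharp,k})$, and define
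$$e_k(\boldsymbol\phi)=\|\mathbf v^{\sharp,k}-\mathbf v^{\star,k}\|_\infty,\qquad E(\boldsymbol\phi)=\max_ke_k(\boldsymbol\phi),\qquad E^\star=\inf_{\boldsymbol\phi\in\Phi}E(\boldsymbol\phi).\tag{7}$$
Our goal is to find $\boldsymbol\phi$ with $E(\boldsymbol\phi)$ close to $E^\star$.

The error $E(\boldsymbol\phi)$ vanishes exactly when the controllers reproduce every label. It bounds every violation of the voltage limits in these scenarios. If $f$ is Lipschitz as a function of $\mathbf v$, a multiple of $E(\boldsymbol\phi)$ also bounds the excess cost.

## III. Learning Equilibrium Functions With Closed-Loop Guarantees

The difficulty in (7) is that the unknown functions are evaluated at voltages that depend on those functions. We remove this dependence by evaluating them at the two ends of a fixed window around each label. The price is controlled by the following version of the classical no-gain property of resistive circuits [16].

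**Lemma III.1** *(Voltage offsets are not amplified).* Fix a scenario $k$, a family $\boldsymbol\phi\in\Phi$, and $\mathbf w\in\mathbb R^N$. Let $\mathbf v$ be the voltage (3) produced by $\mathbf q=\boldsymbol\phi(\mathbf w)$. Then
$$\|\mathbf v^{\sharp,k}-\mathbf v\|_\infty\le\|\mathbf w-\mathbf v\|_\infty .$$

For $\delta\ge0$, define the *window loss*
$$\ell_k(\boldsymbol\phi,\delta)=\min_{\mathbf q}\Big\{\|\mathbf X(\mathbf q-\mathbf q^{\star,k})\|_\infty:\ \boldsymbol\phi(\mathbf v^{\star,k}+\delta\mathbf 1)\le\mathbf q\le\boldsymbol\phi(\mathbf v^{\star,k}-\delta\mathbf 1)\Big\}.\tag{8}$$
Each DER may use any output that its curve takes within $\delta$ of its optimal voltage. Only the joint effect on the voltages is penalized, so one DER can make up for inconsistent data at another.

**Proposition III.2** *(A convex surrogate for the closed-loop error).* The loss $\ell_k(\boldsymbol\phi,\delta)$ is convex in $\boldsymbol\phi\in\Phi$ and is at most $V$. Moreover:

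1. $e_k(\boldsymbol\phi)\le\delta+2\ell_k(\boldsymbol\phi,\delta)$;
2. if $e_k(\boldsymbol\phi)\le\delta$, then $\ell_k(\boldsymbol\phi,\delta)\le e_k(\boldsymbol\phi)$.

The losses involve $\phi_n$ only on the set $\mathcal B_n=\{v_n^{\star,k}\pm\delta\}_{k=1}^K$. Take its values $\theta_n(b)$, $b\in\mathcal B_n$, as variables, together with vectors $\mathbf q^1,\dots,\mathbf q^K$. The requirement $\max_k\ell_k\le\delta$ becomes the following linear feasibility problem, with at most $3CK$ free variables:
$$
\mathrm{LP}(\delta):\quad
\begin{aligned}
&q_{\max,n}\ge\theta_n(b)\ge\theta_n(b')\ge q_{\min,n}&&\text{for all }n\text{ and }b\le b'\text{ in }\mathcal B_n,\\
&\theta_n(v_n^{\star,k}+\delta)\le q_n^k\le\theta_n(v_n^{\star,k}-\delta)&&\text{for all }n,k,\\
&-\delta\mathbf 1\le\mathbf X(\mathbf q^k-\mathbf q^{\star,k})\le\delta\mathbf 1&&\text{for all }k.
\end{aligned}\tag{9}
$$

**Algorithm 1: Joint learning of local controllers**

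*Offline.* The inputs are $\mathbf X$, $\mathcal Q$, the labels, and an accuracy $\sigma\in(0,V]$.

1. Set $\underline\delta=0$ and $\overline\delta=V$.
2. While $\overline\delta-\underline\delta>\sigma/3$, let $\delta$ be their midpoint. Set $\overline\delta=\delta$ if $\mathrm{LP}(\delta)$ is feasible, and $\underline\delta=\delta$ otherwise.
3. Solve $\mathrm{LP}(\overline\delta)$. Let $\hat\phi_n$ interpolate $\theta_n$ linearly and be constant beyond the extreme points of $\mathcal B_n$.

*Online.* Each DER runs (4) with $\hat\phi_n$ and a common stepsize satisfying (6).

**Theorem III.3** *(Factor-three guarantee).* For every linearized radial feeder and every data set, Algorithm 1 runs in time polynomial in the input size and $\log(V/\sigma)$. It returns $\hat{\boldsymbol\phi}\in\Phi$ and $\underline\delta$ such that
$$\underline\delta\ \le\ E^\star\ \le\ E(\hat{\boldsymbol\phi})\ \le\ 3\underline\delta+\sigma\ \le\ 3E^\star+\sigma .$$
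In each scenario, the closed loop converges to its equilibrium from every $\mathbf q(0)\in\mathcal Q$.

The number $\underline\delta$ measures data inconsistency by its effect in closed loop. If it is small, the returned controllers are good. If it is large, no training procedure over $\Phi$ can succeed. Each $\hat\phi_n$ has at most $2K$ breakpoints, so it is a single-hidden-layer ReLU network of the kind used in [6].

**Remark III.4** *(Generality of the benchmark).* The bound $E^\star$ also applies to controllers with internal memory, including integral controllers, provided their steady states lie in $\mathcal Q$ and satisfy $(v_n^k-v_n^l)(q_n^k-q_n^l)\le0$. Indeed, for $\tau>0$, Lemma A.1 gives $\boldsymbol\phi\in\Phi$ with $\boldsymbol\phi(\mathbf v^k-\tau\mathbf q^k)=\mathbf q^k$. By Lemma III.1, its equilibrium voltages tend to $\mathbf v^k$ as $\tau\to0$. A purely voltage-driven controller that violates this inequality has two steady states on some single-line feeder. •

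**Remark III.5** *(Design constraints).* Proposition III.2 holds for each $\boldsymbol\phi$ and each scenario separately. The factor three therefore holds within any nonempty convex subfamily, relative to the best member of that subfamily. The following options keep (9) linear:

- slope bounds $L_n$, either fixed or subject to $\sum_nX_{mn}L_n\le\lambda$ for all $m$, where $\lambda<1$ permits $\epsilon=1$;
- saturation at the voltage limits, which [6] promotes through pseudo data points;
- dependence on a local exogenous measurement $a_n$, such as active power, in the form $\sum_i\alpha_i(a_n)\phi_{n,i}(v_n)$ with prescribed convex weights $\alpha_i(a_n)$. •

**Remark III.6** *(Outliers).* Suppose some member of $\Phi$ has $e_k\le\delta$ in all but a fraction $\nu$ of the scenarios. Minimizing $\sum_k\ell_k(\boldsymbol\phi,\delta)$ is a linear program. By Proposition III.2, its solution satisfies $\frac1K\sum_ke_k\le3\delta+2\nu V$. •

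Exchanging the roles of voltage and reactive power gives a guarantee on the setpoints. It is weaker, because it compares an average over DERs with a maximum.

**Proposition III.7** *(Reactive power setpoints).* Let $\delta\ge0$ be given, and suppose some member of $\Phi$ has $\|\mathbf q^{\sharp,k}-\mathbf q^{\star,k}\|_\infty\le\delta$ for all $k$. Then one linear program yields a member of $\Phi$ with $\frac1C\|\mathbf q^{\sharp,k}-\mathbf q^{\star,k}\|_1\le3\delta$ for all $k$.

## IV. Limits of Efficient Learning

All results in this section hold for line feeders with $\mathbf R=\mathbf X$, whose labels solve (2) for the power loss
$$f(\mathbf q)=\mathbf p^\top\mathbf R\mathbf p+(\mathbf q^0+\mathbf q)^\top\mathbf R(\mathbf q^0+\mathbf q).\tag{10}$$

Call a method *separated* if it computes each $\phi_n$ deterministically from the feeder parameters and the labels $\{(v_n^{\star,k},q_n^{\star,k})\}_k$ at bus $n$ alone. The least-squares formulation in [6] is of this type.

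**Proposition IV.1** *(Joint training is necessary).* For every $\Gamma\ge1$, there are a feeder with two DERs, two data sets with four scenarios each, and $\sigma>0$ such that every separated method has $E(\boldsymbol\phi)>\Gamma E^\star+\sigma$ on one of the data sets.

The next result matches Theorem III.3.

**Theorem IV.2** *(The factor three is optimal).* Fix $\gamma\in(0,1)$. Given a feeder, a data set, and $\delta>0$, it is NP-hard to distinguish between the following cases:

- some $\boldsymbol\phi\in\Phi$ has $E(\boldsymbol\phi)\le\delta$;
- every $\boldsymbol\phi\in\Phi$ has $E(\boldsymbol\phi)>(3-\gamma)\delta$.

The equilibria of piecewise linear curves can be computed by convex quadratic programming. Hence, unless P = NP, no polynomial-time algorithm that returns such curves can replace $3E^\star+\sigma$ by $(3-\gamma)E^\star+\sigma$.

Two other natural objectives are much harder than (7).

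**Theorem IV.3** *(Mean error and excess loss are inapproximable).* It is NP-hard to approximate the infimum over $\Phi$ of:

1. the mean error $\frac1K\sum_ke_k(\boldsymbol\phi)$, within any constant factor;
2. the maximum or the mean over scenarios of the excess loss $f(\mathbf q^{\sharp,k})-f(\mathbf q^{\star,k})$, within a factor $2^{N^c}$ for any fixed integer $c\ge1$.

## V. Beyond the Training Data and the Linear Model

### A. Unseen Scenarios

Let $T=\sum_nX_{nn}\Delta_n$ be the reactance-weighted total DER capacity. On a line feeder $T=V$, and in general $T$ is at most $V$ times the number of leaves. Write $e(\boldsymbol\phi)$ for the error in a new scenario.

**Proposition V.1** *(Generalization without slope restrictions).* Let the $K$ training scenarios and a new scenario be drawn independently from one distribution, under which (2) is always feasible. For $\sigma>0$ and $\beta\in(0,1)$, set
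$$H=\Big\lceil\frac{v_{\max}-v_{\min}+2V}{\sigma}\Big\rceil,\qquad m=\Big\lceil\frac{T^2\ln(6NK)}{2\sigma^2}\Big\rceil .$$
With probability at least $1-\beta$ over the training set, every $\boldsymbol\phi\in\Phi$ satisfies
$$\Pr\big[e(\boldsymbol\phi)>E(\boldsymbol\phi)+6\sigma\big]\le\frac{1+m\ln\big(C(H+2)\big)+\ln(1/\beta)}{K}.$$

In particular, the right-hand side bounds the probability that the output of Algorithm 1 has an error above $3E^\star+7\sigma$ in the new scenario.

### B. Exact AC Power Flow

The AC equations for the voltage phasors $\mathbf u$ and currents $\mathbf i$ are
$$\mathbf u=\mathbf 1+\mathbf Z\mathbf i,\qquad u_n\bar i_n=s_n:=p_n+\mathrm j(q_n^0+q_n),\qquad v_n=|u_n|.\tag{11}$$
Let $\zeta_{nm}=\sum_{l\in\mathcal P_n\cap\mathcal P_m}|z_l|$ and $\Lambda=\|\mathbf Z\mathbf X^{-1}\|_\infty$. Let $\Theta$ be the largest total variation of $\arg z_l$ along a path from the substation. For a uniform ratio $r/x$, we have $\Theta=0$ and $\Lambda=|z|/x$ at any feeder size.

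We assume that some $\mu\ge0$ satisfies, in every training scenario and for all $\mathbf q\in\mathcal Q$,
$$\max_n\sum_m\zeta_{nm}|s_m|\le\mu(1-\mu),\qquad\kappa:=(5+2\Theta)\mu<\frac1{1+\Lambda}.\tag{12}$$
Then $\eta:=\Lambda\kappa/(1-\kappa)<1$. By Lemma A.5, (11) has exactly one solution with $\|\mathbf u-\mathbf 1\|_\infty\le\mu$. All AC voltages below refer to that solution.

**Proposition V.2** *(Steady-state guarantee under AC power flow).* Assume (12), and let $\mathbf v^{\star,k}$ be the AC voltages produced by $\mathbf q^{\star,k}\in\mathcal Q$. Every $\boldsymbol\phi\in\Phi$ has a unique AC equilibrium in each training scenario. Define $E_{\rm AC}$ and $E^\star_{\rm AC}$ as in (7) using these equilibria. Then the output of Algorithm 1 satisfies
$$E_{\rm AC}(\hat{\boldsymbol\phi})\le3\omega^2E^\star_{\rm AC}+\omega\sigma,\qquad\omega=\frac{1+\eta}{1-\eta}.$$

### C. Discussion

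The results suggest training the curves jointly and using the optimal voltages as targets. On the two-DER example in the proof of Proposition IV.1, least squares has error at least $1/2$ in normalized units. Algorithm 1 has error at most $6h+\sigma$, where $h$ is the reactance between the two DERs and can be arbitrarily small.

The results have several limitations. The hard instances use steep curves and widely different reactances and capacities, so typical feeders may be easier. The constants in Propositions V.1 and V.2 are conservative, and (12) can fail on heavily loaded feeders. Proposition V.2 concerns equilibria and does not assert that (4) converges under AC power flow. We report no numerical experiments.

## VI. Conclusions

For nonincreasing local equilibrium functions on linearized radial feeders, the best polynomial-time approximation factor for the worst-case closed-loop voltage error is three, unless P = NP. A convex window loss attains this factor, preserves global stability, and certifies how much error is unavoidable. Open directions include unbalanced feeders, where the sign structure of $\mathbf X^{-1}$ can fail, and equilibrium functions that use neighbors' voltages.

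## Appendix A: Technical Lemmas

Call pairs $(\mathbf w^k,\mathbf q^k)\in\mathbb R^N\times\mathcal Q$ *consistent at bus $n$* if $q_n^k>q_n^l$ implies $w_n^k<w_n^l$. Call them *consistent* if this holds at every bus.

**Lemma A.1** *(Interpolation).* Finitely many pairs are consistent if and only if some $\boldsymbol\phi\in\Phi$ has $\boldsymbol\phi(\mathbf w^k)=\mathbf q^k$ for all $k$.

*Proof.* Points on the graph of a nonincreasing function are consistent. Conversely, consistent points with equal voltages have equal setpoints. Their linear interpolant, extended by constants, satisfies C1)–C3). ∎

**Lemma A.2** *(Maximum principle).* For every diagonal $\mathbf D\ge0$, the matrix $\mathbf P=(\mathbf B+\mathbf D)^{-1}\mathbf D$ satisfies $\|\mathbf P\|_\infty\le1$.

*Proof.* The matrix $\mathbf B+\mathbf D$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative [17, Ch. 6]. Thus $\mathbf P$ is nonnegative, and $\mathbf P\mathbf 1=\mathbf 1-(\mathbf B+\mathbf D)^{-1}\mathbf B\mathbf 1\le\mathbf 1$. ∎

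**Lemma A.3** *(Arbitrary labels arise from loss minimization).* Let $\mathbf R=\mathbf X$, and take any pairs $(\mathbf w^k,\mathbf g^k)\in\mathbb R^N\times\mathcal Q$, $k\le K$. For small $a>0$, the pairs $(\mathbf 1+a\mathbf w^k,a\mathbf g^k)$ are labels for the cost (10) with limits $a\mathcal Q$. The excess loss of a deviation $\mathbf d$ from the optimal setpoints is $\mathbf d^\top\mathbf X\mathbf d$.

*Proof.* Take $\mathbf q^0=-a\mathbf g^k$ and $\mathbf p=a\mathbf B\mathbf w^k$. Up to a constant, (10) equals $(\mathbf q-a\mathbf g^k)^\top\mathbf X(\mathbf q-a\mathbf g^k)$. Its minimizer gives the voltage $\mathbf 1+a\mathbf w^k$, which is within limits for small $a$. ∎

This rescaling multiplies all voltage errors by $a$ and all excess losses by $a^2$. In the lower bounds, we may therefore prescribe arbitrary labels and work with (3).

A *trial* is a choice of $\mathbf q^k\in\mathcal Q$ for each scenario. Its *deviations* are $\mathbf d^k=\mathbf q^k-\mathbf q^{\star,k}$, and its voltage errors are $\mathbf y^k=\mathbf X\mathbf d^k$. By Lemma A.1, a trial is the closed-loop outcome of some $\boldsymbol\phi\in\Phi$ exactly when the pairs $(\mathbf v^{\star,k}+\mathbf y^k,\mathbf q^k)$ are consistent.

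The three reductions share one building block. Fix $G\ge2$. A DER is *parked up* in a scenario if its label is $(-9G,q_{\max,n})$, which forces $d_n\le0$. It is *parked down* if its label is $(9G,q_{\min,n})$, which forces $d_n\ge0$.

Let $\mathcal T_1,\dots,\mathcal T_I$ be nonempty subsets of $\{1,\dots,J\}$. A *hitting set* is a set that meets every $\mathcal T_i$. Put $M=7JG$. The *selector* for these sets uses scenarios $\langle i\rangle$ for $1\le i\le I$, scenarios $j+$ and $j-$ for $1\le j\le J$, and the following DERs.

| DER | Limits | Labels $(v^\star,q^\star)$ |
|---|---|---|
| $a_j$ | $[-2M,2M]$ | $(-1,0)$ in $j+$, and $(1,-3G)$ in $j-$ |
| $c_j$ | $[0,M]$ | $(0,0)$ in $j+$, and $(3G,M/\lvert\mathcal T_i\rvert)$ in each $\langle i\rangle$ with $j\in\mathcal T_i$ |
| $g_i$ | $[-JM,0]$ | $(0,0)$ in $\langle i\rangle$ |

Where no label is listed, a DER is parked down in the scenarios $1+,\dots,J+$. It is parked up in all other scenarios, including any added later. Let $S^k$ be the sum of the selector's deviations in scenario $k$, and let $\chi_j=y_{a_j}^{j+}-y_{a_j}^{j-}$.

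**Lemma A.4** *(Selector).*

1. Suppose a consistent trial has $|S^k|\le G$ and $\|\mathbf y^k\|_\infty\le G$ for all $k$. Then $\{j:\chi_j>2\}$ is a hitting set.
2. Let $\mathcal H$ be a hitting set, and prescribe values $S^{j\pm}\in[-G,G]$. There are feasible selector setpoints with these sums and with $S^k=0$ in all other scenarios. They are consistent at the selector's buses whenever all $\|\mathbf y^k\|_\infty\le G$, $\chi_j>2$ for $j\in\mathcal H$, and $\chi_j<2$ for $j\notin\mathcal H$.

*Proof.* 1) Fix $i$. In $\langle i\rangle$, only the DERs $c_j$ with $j\in\mathcal T_i$ can have positive deviations. Their setpoints therefore sum to at least $M-G$, so some $j\in\mathcal T_i$ has
$$q_{c_j}^{\langle i\rangle}\ge(M-G)/J\ge6G.$$
The voltage of $c_j$ is at most $G$ in $j+$ and at least $2G$ in $\langle i\rangle$. Consistency gives $q_{c_j}^{j+}\ge6G$.

In $j+$, all selector DERs except $a_j$ and $c_j$ are parked down, so $q_{a_j}^{j+}\le G-6G=-5G$. In $j-$, all except $a_j$ are parked up, so $q_{a_j}^{j-}\ge-3G-G=-4G$. Consistency at $a_j$ now gives $1+y_{a_j}^{j-}<-1+y_{a_j}^{j+}$, that is, $\chi_j>2$.

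2) Keep parked DERs at their labels. In all its listed scenarios, set $q_{c_j}=M$ if $j\in\mathcal H$ and $q_{c_j}=0$ otherwise. Set
$$q_{g_i}^{\langle i\rangle}=-(|\mathcal H\cap\mathcal T_i|-1)M,\qquad q_{a_j}^{j+}=S^{j+}-q_{c_j}^{j+},\qquad q_{a_j}^{j-}=S^{j-}-3G.$$
These values are feasible and give the required sums. Parked points have extreme voltages and extreme setpoints, so they cause no inconsistency. It remains to compare $j+$ and $j-$ at $a_j$.

If $j\in\mathcal H$, then $q_{a_j}^{j+}\le-6G<q_{a_j}^{j-}$, and $\chi_j>2$ gives the required voltage order. Otherwise $q_{a_j}^{j+}\ge-G>q_{a_j}^{j-}$, and $\chi_j<2$ gives it. ∎

**Lemma A.5** *(Relative error of the linear model).* Assume (12) and fix a scenario. For each $\mathbf q\in\mathcal Q$, (11) has a unique solution with $\|\mathbf u-\mathbf 1\|_\infty\le\mu$, and it is continuous in $\mathbf q$. For $\mathbf q,\mathbf q'\in\mathcal Q$ and $\mathbf y=\mathbf X(\mathbf q-\mathbf q')$, the AC voltages satisfy
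$$\|\mathbf v-\mathbf v'-\mathbf y\|_\infty\le\eta\|\mathbf y\|_\infty .$$

*Proof.* The first claim follows from a standard fixed-point argument, as in [18]. By (12), the map $\mathbf u\mapsto\mathbf 1+\mathbf Z(\bar s_m/\bar u_m)_m$ sends the stated set to itself and has Lipschitz constant at most $\mu/(1-\mu)<1$. Its fixed point is continuous in $\mathbf q$ and satisfies $\sum_m\zeta_{nm}|i_m|\le\mu$.

Let $\mathbf d=\mathbf u-\mathbf u'$, $\mathbf g=(\bar{\mathbf u}+\bar{\mathbf u}')/2$, and $\mathbf c=(\mathbf i+\mathbf i')/2$. Put $d_0=0$, $g_0=1$, and $Z_{n0}=0$. With $I_l=\sum_{m:\,l\in\mathcal P_m}c_m$, Ohm's law gives
$$g_l-g_{\pi(l)}=\bar z_l\bar I_l,\qquad\sum_{m:\,l\in\mathcal P_m}(i_m-i_m')=\frac{d_l-d_{\pi(l)}}{z_l}.$$
Subtracting the two equations $\bar s_m=\bar u_mi_m$ gives
$$-\mathrm j(q_m-q_m')=g_m(i_m-i_m')+c_m\bar d_m.$$
Multiply by $Z_{nm}$ and sum over $m$. The last term contributes at most $\mu\|\mathbf d\|_\infty$ in modulus. Summation by parts turns the other term into
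$$\sum_{l\in\mathcal P_n}g_l(d_l-d_{\pi(l)})+\sum_m\bar c_m\sum_{l\in\mathcal P_m}Z_{n\pi(l)}\frac{\bar z_l}{z_l}(d_l-d_{\pi(l)}).$$

The first sum equals $g_nd_n-\sum_{l\in\mathcal P_n}\bar z_l\bar I_ld_{\pi(l)}$, which is within $\mu\|\mathbf d\|_\infty$ of $g_nd_n$. Along $\mathcal P_m$, the coefficients $Z_{n\pi(l)}\bar z_l/z_l$ have modulus at most $\zeta_{nm}$ and total variation at most $(1+2\Theta)\zeta_{nm}$. By Abel summation, the second sum has modulus at most $(2+2\Theta)\mu\|\mathbf d\|_\infty$. Hence
$$\big|-\mathrm j(\mathbf Z\mathbf X^{-1}\mathbf y)_n-g_nd_n\big|\le(4+2\Theta)\mu\|\mathbf d\|_\infty.\tag{13}$$

Since $|g_n|\ge1-\mu$, (13) gives $\|\mathbf d\|_\infty\le\Lambda\|\mathbf y\|_\infty/(1-\kappa)$. The real part of $-\mathrm j(\mathbf Z\mathbf X^{-1}\mathbf y)_n$ is $y_n$. The real part of $g_nd_n$ is $(v_n^2-v_n'^2)/2$, which is within $\mu|d_n|$ of $v_n-v_n'$. Therefore $|v_n-v_n'-y_n|\le\kappa\|\mathbf d\|_\infty\le\eta\|\mathbf y\|_\infty$. ∎

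## Appendix B: Proofs of the Main Results

**Proof of Lemma III.1.** By (3) and (5),
$$\mathbf B(\mathbf v^{\sharp,k}-\mathbf v)=\boldsymbol\phi(\mathbf v^{\sharp,k})-\boldsymbol\phi(\mathbf w)=-\mathbf D(\mathbf v^{\sharp,k}-\mathbf w).$$
Hence $\mathbf v^{\sharp,k}-\mathbf v=\mathbf P(\mathbf w-\mathbf v)$, and Lemma A.2 applies. ∎

**Proof of Proposition III.2.** The constraints in (8) are jointly linear in $(\boldsymbol\phi,\mathbf q)$ and the objective is convex, so $\ell_k$ is convex in $\boldsymbol\phi$. Feasible points lie in $\mathcal Q$, so $\ell_k\le V$.

For 1), let $\mathbf q$ attain the minimum in (8), and let $\mathbf v$ be its voltage. Then $\|\mathbf v-\mathbf v^{\star,k}\|_\infty=\ell_k$. The intermediate value theorem, applied at each bus, gives $\mathbf w$ with $\boldsymbol\phi(\mathbf w)=\mathbf q$ and $\|\mathbf w-\mathbf v^{\star,k}\|_\infty\le\delta$. By Lemma III.1,
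$$e_k\le\|\mathbf v^{\sharp,k}-\mathbf v\|_\infty+\ell_k\le\|\mathbf w-\mathbf v\|_\infty+\ell_k\le\delta+2\ell_k .$$

For 2), if $e_k\le\delta$, then C2) makes $\mathbf q^{\sharp,k}$ feasible in (8). Its objective value is $e_k$. ∎

**Proof of Theorem III.3.** By restriction and interpolation, $\mathrm{LP}(\delta)$ is feasible exactly when some $\boldsymbol\phi\in\Phi$ has $\max_k\ell_k(\boldsymbol\phi,\delta)\le\delta$. In particular $\mathrm{LP}(V)$ is feasible, so $\mathrm{LP}(\overline\delta)$ is feasible throughout the algorithm.

If $\mathrm{LP}(\delta)$ is infeasible, part 2 of Proposition III.2 shows that no $\boldsymbol\phi$ has $E(\boldsymbol\phi)\le\delta$. Thus $\underline\delta\le E^\star$ throughout. At termination, part 1 gives $E(\hat{\boldsymbol\phi})\le3\overline\delta\le3\underline\delta+\sigma$.

The algorithm solves $1+\lceil\log_2(3V/\sigma)\rceil$ linear programs of polynomial size. Convergence follows from (6). ∎

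**Proof of Proposition III.7.** Seek $\mathbf q^k\in\mathcal Q$, with voltages $\mathbf v^k$ given by (3), such that $\|\mathbf q^k-\mathbf q^{\star,k}\|_\infty\le\delta$ and
$$v_n^k<v_n^l\quad\text{whenever}\quad q_n^{\star,k}-q_n^{\star,l}>2\delta.\tag{14}$$
The equilibria of the assumed design satisfy these conditions. A solution can therefore be found by maximizing a common slack in (14), capped at one. Define
$$g_n^k=\max\big(\{q_{\min,n}\}\cup\{q_n^{\star,l}-\delta:\ v_n^l\ge v_n^k\}\big).$$
Then $\mathbf g^k\in\mathcal Q$, and the pairs $(\mathbf v^k,\mathbf g^k)$ are consistent. Taking $l=k$ gives $g_n^k\ge q_n^{\star,k}-\delta$, while (14) gives $g_n^k\le q_n^{\star,k}+\delta$.

Let $\boldsymbol\phi$ interpolate these pairs, and drop the index $k$. By (5), $\mathbf q^\sharp-\mathbf g=-\mathbf D\mathbf X(\mathbf q^\sharp-\mathbf q)$. This rearranges to $\mathbf q^\sharp-\mathbf g=\mathbf P^\top(\mathbf q-\mathbf g)$. Since $\|\mathbf P^\top\|_1\le1$,
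$$\|\mathbf q^\sharp-\mathbf q^\star\|_1\le\|\mathbf q-\mathbf g\|_1+\|\mathbf g-\mathbf q^\star\|_1\le3C\delta.\qquad∎$$

**Proof of Proposition IV.1.** Let $h=1/(5\Gamma)$ and $\sigma=h/20$. Take two lines in series with reactances $1$ and $h$, and limits $[-2,2]$ at both buses. Then $y_1=d_1+d_2$ and $y_2=y_1+hd_2$.

Index the scenarios by $s\in\{-2,-1,1,2\}$. Both data sets have $v_1^\star=s$, $v_2^\star=-s$, and $q_2^\star=0$. The first has $q_1^\star=0$ and the second has $q_1^\star=s$. A separated method returns the same $\phi_2$ for both.

In the first data set $E^\star=0$, so we may assume that the method achieves $E\le\sigma$ there. Then $|q_2^\sharp|\le2\sigma/h=0.1$ in each scenario. The scenarios $s=\pm2$ and C2) give $|\phi_2|\le0.1$ on $[-1.9,1.9]$.

In the second data set, the trial $\mathbf q=(0,s)$ has voltages $(s,-(1-h)s)$ and is consistent. Hence $E^\star\le2h$.

Suppose the method achieves $E<1/2$ there. For $s=\pm1$, we have $|q_2^\sharp|\le0.1$ and $v_1^\sharp=q_1^\sharp+q_2^\sharp$. For $s=1$ this gives $v_1^\sharp>0.5$ and $q_1^\sharp>0.4$. For $s=-1$ it gives $v_1^\sharp<-0.5$ and $q_1^\sharp<-0.4$. This contradicts C2), so $E\ge1/2>\Gamma E^\star+\sigma$.

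Least squares gives $\phi_2=0$ on $[-2,2]$, so it fails on the second data set. ∎

**Setup for Theorems IV.2 and IV.3.** We use two known results.

- For every constant $c>1$, given sets $\mathcal T_i\subseteq\{1,\dots,J\}$ and an integer $1\le H\le J$, it is NP-hard to distinguish instances with a hitting set of size $H$ from those with none of size at most $cH$. This is the hardness of set cover [19], [20], with sets and elements exchanged.
- Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [21].

Place two groups of DERs on a line feeder, with group 1 nearer the substation. The first line has reactance $1$, the line between the groups has reactance $x$, and all other lines have reactance $h$. Let $S_1$ and $S_2$ be the sums of the deviations in the two groups, and put
$$Y_1=S_1+S_2,\qquad Y_2=Y_1+xS_2.$$

Let $F_l$ be the sum of the deviations downstream of line $l$. Then $y_n=\sum_{l\in\mathcal P_n}x_lF_l$ and $\mathbf d^\top\mathbf X\mathbf d=\sum_lx_lF_l^2$. We have $|F_l|\le\|\boldsymbol\Delta\|_1$, and $\|\boldsymbol\Delta\|_1\ge1$ in all our instances. Given $\tau>0$, choose $h=\tau/(N\|\boldsymbol\Delta\|_1^2)$. Every trial then satisfies
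$$|y_n-Y_g|\le\tau\ \text{ for }n\text{ in group }g,\qquad0\le\mathbf d^\top\mathbf X\mathbf d-Y_1^2-xS_2^2\le\tau.\tag{15}$$
All instances below have polynomial encoding size.

**Proof of Theorem IV.2.** We may assume that $\gamma$ is rational. Take a hitting set instance with target size $H$, and set $x=1$, $G=9$, $\tau=\gamma/22$, and $\delta=1+3\tau$.

Group 1 is the selector. Add two scenarios, $0+$ and $0-$. Group 2 consists of DERs $b_1,\dots,b_J$ with limits $[-2,2]$ and the following labels.

| Scenario | $j+$ | $0+$ | $0-$ | $j-$ |
|---|---|---|---|---|
| $v^\star_{b_j}$ | $-6G$ | $-3G$ | $3G$ | $6G$ |
| $q^\star_{b_j}$ | $0$ | $2(J-H)/J$ | $-2(J-H)/J$ | $0$ |

Elsewhere, $b_j$ is parked by the same rule as the selector's DERs.

*A small hitting set gives a small error.* Let $\mathcal H$ be a hitting set of size $H$. Keep parked DERs at their labels. In the four listed scenarios, give $b_j$ the setpoints $(0,0,0,0)$ if $j\in\mathcal H$ and $(2,2,-2,-2)$ otherwise. Apply part 2 of Lemma A.4 with $S_1^{j\pm}=\pm(1+2\tau)$ for $j\in\mathcal H$ and $S_1^{j\pm}=\mp3$ otherwise. In scenario $j\pm$,
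$$(Y_1,Y_2)=\begin{cases}\pm(1+2\tau,\ 1+2\tau),&j\in\mathcal H,\\ \pm(-1,\ 1),&j\notin\mathcal H.\end{cases}$$
In all other scenarios, $Y_1=Y_2=0$.

By (15), all voltage errors are at most $\delta$. Also $\chi_j>2$ for $j\in\mathcal H$ and $\chi_j<2$ otherwise, so the selector is consistent. The setpoints of $b_j$ are nonincreasing along voltage levels at least $3G$ apart, so they are consistent too. Hence some $\boldsymbol\phi$ has $E(\boldsymbol\phi)\le\delta$.

*A moderate error gives a small hitting set.* Suppose that
$$E(\boldsymbol\phi)\le\alpha:=(3-\gamma)\delta\le3-\gamma+9\tau.$$
Then $|Y_1|,|Y_2|\le\alpha+\tau\le3$. It follows that $|S_1|=|2Y_1-Y_2|\le G$ and $|S_2|=|Y_2-Y_1|\le6$. By part 1 of Lemma A.4, $\mathcal H=\{j:\chi_j>2\}$ is a hitting set. For $j\in\mathcal H$, (15) gives $Y_1^{j+}-Y_1^{j-}>2-2\tau$, and so
$$S_2^{j+}-S_2^{j-}<2(\alpha+\tau)-(2-2\tau)\le4-\gamma.$$

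Let $w_j=q_{b_j}^{0+}-q_{b_j}^{0-}$, which is at most $4$. The other DERs of group 2 are parked down in $j+$ and parked up in $j-$. Together with consistency at $b_j$, this gives
$$w_j\le q_{b_j}^{j+}-q_{b_j}^{j-}\le S_2^{j+}-S_2^{j-}.$$
Therefore $\sum_jw_j\le4J-\gamma|\mathcal H|$. On the other hand,
$$\sum_jw_j=4(J-H)+S_2^{0+}-S_2^{0-}\ge4(J-H)-12.$$
Hence $|\mathcal H|\le(4H+12)/\gamma\le16H/\gamma$. The hardness of hitting set with $c=16/\gamma$ completes the proof. ∎

**Proof of Theorem IV.3.** 1) Use the selector alone, with $G=2J+1$, $K=I+2J$, and $\tau=1/(5K)$. Let $\mathcal H$ be a smallest hitting set, of size $H\ge1$.

Prescribe $S_1^{j\pm}=\pm(1+2\tau)$ for $j\in\mathcal H$ and $S_1^{j\pm}=0$ otherwise. Part 2 of Lemma A.4 and (15) give a design with
$$\sum_ke_k\le2H(1+2\tau)+K\tau\le3H.$$

Conversely, every design has $\sum_ke_k\ge2H$. This is clear if the sum exceeds $2J$. Otherwise part 1 of Lemma A.4 applies, and each $j$ in the resulting hitting set has $e_{j+}+e_{j-}>2$.

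The optimal mean error thus lies in $[2H/K,\,3H/K]$. Approximating it within a constant factor would approximate $H$ within a constant factor.

2) Take a formula in $J$ variables whose clauses are each all positive or all negative. Let $\Gamma\ge2$, $x=1/\Gamma$, $G=2\Gamma$, and $\tau=1/2$. Group 1 is the selector for the positive clauses. Group 2 is the selector for the negative clauses, with the roles of $j+$ and $j-$ exchanged. The two selectors share the scenarios $j\pm$, and each clause has its own scenario.

Suppose the formula has a satisfying assignment. Its true variables hit the positive clauses, and its false variables hit the negative clauses. Prescribe $S_2=0$ throughout, with $S_1^{j\pm}=\pm2$ for true $j$ and $S_1^{j\pm}=\mp2$ for false $j$. By (15), part 2 of Lemma A.4 applies to both selectors. Every excess loss is then at most $4+\tau\le5$.

Now suppose some design has every excess loss below $\Gamma$. By (15), $|Y_1|<\Gamma$ and $|S_2|<\Gamma$. Hence $|S_1|\le G$, $|Y_1-Y_2|<1$, and $\|\mathbf y\|_\infty\le G$ in every scenario. Part 1 of Lemma A.4 gives hitting sets $\mathcal H_1$ and $\mathcal H_2$ for the positive and negative clauses.

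If some $j$ belonged to both, then
$$Y_1^{j+}-Y_1^{j-}>1,\qquad Y_2^{j-}-Y_2^{j+}>1.$$
Adding these inequalities contradicts $|Y_1-Y_2|<1$. The two sets are therefore disjoint, and setting exactly the variables in $\mathcal H_1$ to true satisfies the formula.

The optimal maximum and mean excess losses are thus at most $5$ for satisfiable formulas and at least $\Gamma/K$ otherwise. Neither $N$ nor $K$ depends on $\Gamma$, so we can take $\Gamma=6K\cdot2^{N^c}$. ∎

**Proof of Proposition V.1.** We combine Lemma III.1 with the random sparsification technique used for voting classifiers in [22].

All equilibrium voltages lie in $[v_{\min}-V,\,v_{\max}+V]$. Cover this interval by $H$ cells of length $\sigma$. For each cell, take the ramp that equals $1$ to its left, equals $0$ to its right, and is linear on the cell. Together with the constants $0$ and $1$, these give functions $g_1,\dots,g_{H+2}$.

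Fix $\boldsymbol\phi\in\Phi$. At each DER bus, its linear interpolant on the cell endpoints has the form
$$\phi_n'=q_{\min,n}+\Delta_n\sum_h\alpha_{nh}g_h,\qquad\alpha_{nh}\ge0,\quad\sum_h\alpha_{nh}=1.$$
Draw $m$ independent pairs $(n_i,h_i)$, choosing $(n,h)$ with probability $\alpha_{nh}X_{nn}\Delta_n/T$. Set
$$\psi_n=q_{\min,n}+\frac{T}{mX_{nn}}\sum_{i:\,n_i=n}g_{h_i}.$$
Then $\boldsymbol\psi$ has expectation $\boldsymbol\phi'$. It belongs to a set $\Psi$ of at most $(C(H+2))^m$ families, and $\Psi$ depends neither on $\boldsymbol\phi$ nor on the data. These families may violate C3), but they satisfy it for larger limits. Their equilibria are therefore defined, and Lemma III.1 applies to them.

Fix a scenario, and let $(\mathbf v,\mathbf q)$ be the equilibrium of $\boldsymbol\phi$. The intermediate value theorem in each cell gives $\mathbf w$ with $\boldsymbol\phi'(\mathbf w)=\mathbf q$ and $\|\mathbf w-\mathbf v\|_\infty\le\sigma$. Since $0\le X_{ln}\le X_{nn}$, each entry of $\mathbf X(\boldsymbol\psi(\mathbf w)-\mathbf q_{\min})$ is a mean of $m$ independent variables in $[0,T]$. By Hoeffding's inequality,
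$$\|\mathbf X(\boldsymbol\psi(\mathbf w)-\mathbf q)\|_\infty\le\sigma\tag{16}$$
fails with probability at most $2N\exp(-2m\sigma^2/T^2)\le1/(3K)$.

When (16) holds, the voltage produced by $\boldsymbol\psi(\mathbf w)$ is within $\sigma$ of $\mathbf v$ and within $2\sigma$ of $\mathbf w$. By Lemma III.1, the equilibrium voltages of $\boldsymbol\psi$ and $\boldsymbol\phi$ then differ by at most $3\sigma$.

A union bound and Markov's inequality give some $\boldsymbol\psi\in\Psi$ for which (16) holds in all training scenarios and fails in a new scenario with probability at most $1/K$. For this $\boldsymbol\psi$,
$$\Pr[e(\boldsymbol\phi)>E(\boldsymbol\phi)+6\sigma]\le\frac1K+\Pr[e(\boldsymbol\psi)>E(\boldsymbol\psi)].$$

For a fixed $\boldsymbol\psi$, the last probability exceeds $\nu\in(0,1)$ only if all $K$ training errors lie strictly below the $(1-\nu)$-quantile of $e(\boldsymbol\psi)$. This has probability at most $\exp(-\nu K)$. Take $\nu=\ln(|\Psi|/\beta)/K$ and apply a union bound over $\Psi$. The claim is trivial if $\nu\ge1$. ∎

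**Proof of Proposition V.2.** An AC equilibrium exists by Lemma A.5 and Brouwer's theorem on $\mathcal Q$.

Let $\mathbf q$ and $\mathbf q'$ be two AC equilibria, and put $\mathbf y=\mathbf X(\mathbf q-\mathbf q')$. Their voltages differ by $\mathbf y+\boldsymbol\rho$, where $\|\boldsymbol\rho\|_\infty\le\eta\|\mathbf y\|_\infty$. By (5), $\mathbf B\mathbf y=-\mathbf D(\mathbf y+\boldsymbol\rho)$, so $\mathbf y=-\mathbf P\boldsymbol\rho$. Lemma A.2 and $\eta<1$ give $\mathbf y=\mathbf 0$.

Now let $\mathbf q$ be the AC equilibrium in scenario $k$, with AC voltage $\mathbf w$, and put $\mathbf y=\mathbf X(\mathbf q-\mathbf q^{\star,k})$. By Lemma A.5, $\mathbf w$ is within $\eta\|\mathbf y\|_\infty$ of $\mathbf v^{\star,k}+\mathbf y$. Since $\boldsymbol\phi(\mathbf w)=\mathbf q$, Lemma III.1 shows that the same holds for the equilibrium voltage of the linear model (3).

The AC error and the linear error therefore both lie between $(1-\eta)\|\mathbf y\|_\infty$ and $(1+\eta)\|\mathbf y\|_\infty$. Hence $E_{\rm AC}\le\omega E$ and $E\le\omega E_{\rm AC}$ on all of $\Phi$. Theorem III.3 uses only (3), so
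$$E_{\rm AC}(\hat{\boldsymbol\phi})\le\omega(3E^\star+\sigma)\le3\omega^2E^\star_{\rm AC}+\omega\sigma.\qquad∎$$
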